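# Exact Growth Optimal Investment with Commissions Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study investment without short sales in an i.i.d. market with finitely many outcomes, rational probabilities and strictly positive rational price relatives. Every transfer between stocks loses a fixed fraction $c$ in commission. For every rational $c\in(0,1)$, we prove that no algorithm decides whether the optimal growth rate of wealth $W$ is non-negative, even for markets with 83 stocks and 40 outcomes. Without commissions the same question is decidable. It is also undecidable whether a given stock in an 84-stock market contributes anything to $W$. Finally, for each such $c$ there is one fixed market in which no algorithm decides whether it is optimal to leave a given rational portfolio untraded.

These results concern exact solution: $W$ can always be approximated to any prescribed accuracy. The proofs show that commissions can force an investor who wants to break even to multiply arbitrarily long strings of non-commuting matrices, storing the result in the portfolio.

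**Keywords:** Growth optimal investment, transaction costs, no-trade region, shadow prices, undecidability.

## 1 Introduction

We consider an investor who knows the distribution of an i.i.d. market of $m$ stocks and wishes to maximize the exponential growth rate of wealth. When trading is free, the answer is classical [1, 2]. One maximizes $E\log \mathbf b\cdot\mathbf X$ over the simplex and rebalances to the maximizer every day. This fact motivates the benchmark of universal portfolio theory, the best constant or state-constant rebalanced portfolio [3].

With commissions, yesterday's holdings affect today's opportunities. Cover and Ordentlich [3, Section 7] point out that the optimality of constant rebalancing is then lost, and that no general solution of the growth optimal problem is available to replace it. We show that there can be no general solution that is both exact and effective.

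Our results are as follows. Fix a rational commission rate $c\in(0,1)$, common to all stocks, and forbid short sales. A market is a finite list of positive rational stock vectors with rational probabilities. Let $W$ be its optimal growth rate.

1. No algorithm decides whether $W\ge 0$ for markets with 83 stocks and 40 outcomes. In the markets we construct, either the investor can attain growth rate zero, or every strategy loses its wealth exponentially fast with probability one.
2. No algorithm decides whether deleting a given stock from a market with 84 stocks and 40 outcomes lowers $W$.
3. There is a single market whose no-trade region is undecidable on rational portfolios. Its number of stocks is fixed, but we do not claim that it is 83.

The markets are artificial, and their price relatives are far from one. The theorems do not rule out numerical approximation, or exact solutions for special families.

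Several special families have been solved. Taksar, Klass and Assaf [4] and Davis and Norman [5] treat diffusion models with one risky asset, where the no-trade region is an interval. Iyengar and Cover [6] solve horse race markets with costs, and a horse race is the starting point of our construction. For general discrete-time markets, optimal strategies have been characterized by dynamic programming [7, 8]. The passage to several risky assets is among the open problems surveyed by Guasoni and Muhle-Karbe [9]. On the universal side, Blum and Kalai [10] show that the best constant rebalanced portfolio can still be tracked when commissions are paid. We know of no earlier undecidability theorem for growth optimal investment.

The closest negative results are from other subjects. Finite-horizon stochastic programs can be computationally hard [11, 12]. Threshold problems are undecidable for probabilistic automata [13, 14], for the joint spectral radius [15], and for partially observed Markov decision processes [16]. In these last three problems, non-commuting matrices are part of the input. Here the market acts on holdings by diagonal matrices, everything is observed, and the optimization is concave. Moreover, any allocation of wealth can be reached from any other at bounded cost. Thus the market performs no matrix computation itself, and the investor must be induced to perform it.

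We use two standard tools. One is the encoding of Post's correspondence problem by matrix products and a quadratic test [13, 14, 17]. The other is the method of shadow prices [18, 19], which bounds the performance of all strategies by valuing holdings at prices within the bid-ask spread. The new ingredient is a market in which the shadow price bound can be attained only by carrying out a prescribed matrix computation.

Section 2 sets up the model and Section 3 constructs the markets. Section 4 states and proves the three theorems. Section 5 gives two examples, and Section 6 shows what can be computed.

## 2 Preliminaries

A *market* consists of a finite set of outcomes $a$, rational probabilities $p_a>0$, and stock vectors $\mathbf x_a\in\mathbb Q^m$ with strictly positive entries. Outcomes on different days are independent. We write $|\mathbf u|=\sum_j|u_j|$, and $\mathbf x\circ\mathbf w$ for the componentwise product. An expectation involving the letter $a$ is taken with respect to $p$.

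### 2.1 Commissions

A *portfolio* is a non-zero vector in $\mathbb R^m_+$ listing the dollars held in each stock. Let $\gamma=1-c$. Selling one dollar of any stock buys $\gamma$ dollars of any other. Thus a trade from $\mathbf u$ to $\mathbf w$ is *feasible* if

$$\sum_j (w_j-u_j)^+\le\gamma\sum_j (u_j-w_j)^+ . \tag{1}$$

Separate proportional charges on sales and on purchases can be absorbed into $\gamma$. Maximizing $\boldsymbol\pi\cdot(\mathbf w-\mathbf u)$ coordinate by coordinate shows that (1) is equivalent to

$$\boldsymbol\pi\cdot\mathbf w\le\boldsymbol\pi\cdot\mathbf u\qquad\text{for all }\boldsymbol\pi\in[\gamma,1]^m. \tag{2}$$

In particular, every $\mathbf w$ with $|\mathbf w|\le\gamma|\mathbf u|$ can be reached from $\mathbf u$.

A trade is *tight* if (1) is an equality, and then $\gamma|\mathbf u|\le|\mathbf w|\le|\mathbf u|$. Any trade can be made tight by scaling up $\mathbf w$ and all later holdings. It therefore suffices to consider tight trades when bounding wealth from above.

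### 2.2 The growth rate and the no-trade region

On day $i$, a strategy trades from $\mathbf u_i$ to $\mathbf w_i$ using knowledge of the earlier outcomes. Outcome $a_i$ then occurs, and $\mathbf u_{i+1}=\mathbf x_{a_i}\circ\mathbf w_i$. The wealth after $n$ days is $S_n=|\mathbf u_{n+1}|$. Let $V_n(\mathbf u)$ be the supremum of $E\log S_n$ when $\mathbf u_1=\mathbf u$, and let $v_n=\sup_{|\mathbf u|=1}V_n(\mathbf u)$.

Suppose $Q(\lambda\mathbf w)=Q(\mathbf w)+\log\lambda$ for $\lambda>0$, and let $F(\mathbf u)$ be the supremum of $Q$ over the portfolios reachable from $\mathbf u$. Then

$$F(\mathbf u)\ge F(\mathbf u')+\log\max\{\gamma,\;1-|\mathbf u-\mathbf u'|/\gamma\}\qquad\text{when }|\mathbf u|=|\mathbf u'|=1. \tag{3}$$

Indeed, if $\lambda$ is the maximum in (3), then $\lambda\boldsymbol\pi\cdot\mathbf u'\le\boldsymbol\pi\cdot\mathbf u$ on $[\gamma,1]^m$. By (2), everything reachable from $\lambda\mathbf u'$ is reachable from $\mathbf u$.

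Applying (3) to $V_n$ gives $v_n+v_{n'}+\log\gamma\le v_{n+n'}\le v_n+v_{n'}$. Hence the *optimal growth rate* $W=\lim_n V_n(\mathbf u)/n$ exists, does not depend on $\mathbf u$, and satisfies

$$\frac{v_n+\log\gamma}{n}\le W\le\frac{v_n}{n}\qquad\text{for all }n\ge1. \tag{4}$$

A *value function* is a real function $h$ on portfolios that satisfies $h(\lambda\mathbf u)=h(\mathbf u)+\log\lambda$ and the Bellman equation

$$h(\mathbf u)+W=\max_{\mathbf w}E\,h(\mathbf x_a\circ\mathbf w), \tag{5}$$

where the maximum is over feasible trades from $\mathbf u$. By (3), every value function is continuous. When $h$ exists and is unique up to an additive constant, the *no-trade region* is the set of $\mathbf u$ for which $\mathbf w=\mathbf u$ attains the maximum in (5).

### 2.3 Post's correspondence problem

Let $(U_1,V_1),\dots,(U_K,V_K)$ be pairs of words over $\{1,2\}$. Call a pair of words $(P,P')$ *completable* if

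$$PU_{i_1}\cdots U_{i_l}=P'V_{i_1}\cdots V_{i_l}$$

for some $l\ge0$ and some indices $i_1,\dots,i_l$. Larger alphabets reduce to this one by a fixed-length code. We use two known facts.

**Fact A.** *Given five pairs and a pair $(P,P')$, it is undecidable whether $(P,P')$ is completable.*

Post's problem asks whether at least one of the pairs $(U_i,V_i)$ is itself completable. Neary [20] proved it undecidable for five pairs, and Fact A follows.

**Fact B.** *There is a fixed list of pairs for which it is undecidable whether a given $(P,P')$ is completable.*

In the usual reduction from Turing machine acceptance [21, Section 5.2], only the starting pair depends on the machine's input. Fact B is that reduction applied to a universal machine.

### 2.4 Problem statement

When $c=0$, we have $W\ge0$ if and only if some $\mathbf b$ in the simplex satisfies $\prod_a(\mathbf b\cdot\mathbf x_a)^{Np_a}\ge1$, where $N$ is a common denominator of the $p_a$. Tarski's procedure [22] decides this. We ask whether any algorithm does the same when $c>0$, and whether optimal actions can be recognized. From now on $c\in(0,1)$ is a fixed rational number.

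## 3 Markets that multiply matrices

**Definition 1 (System)** *A system consists of rational $d\times d$ matrices $M_1,\dots,M_K$ with $K\ge1$, a rational linear functional $\ell$, and a vector $\mathbf z_0\in\mathbb Q^d$. Each $M_i$ comes with a basis of rational linear functionals $\varphi$ satisfying $\varphi(M_i\mathbf z)=\lambda\varphi(\mathbf z)$, with positive rational eigenvalues $\lambda$. A vector $\mathbf z$ is* safe *if*

$$\ell(M_{i_l}\cdots M_{i_1}\mathbf z)\ge0\qquad\text{for all } l\ge0 \text{ and all } i_1,\dots,i_l .$$

The safe vectors form a convex cone, which each $M_i$ maps into itself. We now build from a system a market in which $W=0$ if $\mathbf z_0$ is safe and $W<0$ otherwise.

The idea is to make the investor store a vector $\mathbf z$ several times over, once in the eigenbasis of each $M_i$. Outcome $i$ multiplies the $i$th copy by a diagonal matrix, and the commission makes it unprofitable to alter that copy. Inconsistent copies expose the investor to unrewarded risk, so the other copies must be updated to match.

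**Types.** Each outcome has one of the $k=K+3$ types $0,1,\dots,K,\mathsf T,\mathsf A$, and each type has probability $1/k$. Type $0$ restarts the computation, type $i$ applies $M_i$, type $\mathsf T$ tests the sign of $\ell$, and type $\mathsf A$ audits the copies. Every type other than $\mathsf A$ consists of one outcome. We write $g(a)$ for the type of $a$. The *state* $s$ on a given day is the type of the previous day's outcome. On the first day it may be chosen arbitrarily.

Choose a rational $t>1$ such that $\kappa=1-t^{-k}$ and $\eta=\kappa-c$ satisfy

$$0<\eta\le\frac{c\gamma^2}{48k}. \tag{6}$$

Let $R(s,g)=t^{k-1}$ if $g=s$, and $R(s,g)=1/t$ otherwise. With $I(\cdot)$ denoting an indicator,

$$\sum_g\log R(s,g)=0,\qquad \frac1{R(s,g)}=t\,\bigl(1-\kappa I(g=s)\bigr). \tag{7}$$

**Stocks.** Each stock $j$ is specified by numbers $\delta_{gj}\ge0$, one for each type, with $\sum_g\delta_{gj}<\kappa$. From them we define

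$$\alpha_j=\frac{\kappa-\sum_g\delta_{gj}}{k-\kappa},\qquad \bar y_{gj}=\frac{k(\alpha_j+\delta_{gj})}{t\kappa},\qquad \pi_{gj}=\max\{\gamma,\,1-\delta_{gj}\}. \tag{8}$$

The vector $\boldsymbol\pi_s\in[\gamma,1]^m$ will be the shadow price in state $s$. By (7) and (8),

$$\frac1k\sum_g\frac{\bar y_{gj}}{R(s,g)}=\frac{(k-\kappa)\alpha_j+\sum_g\delta_{gj}-\kappa\delta_{sj}}{\kappa}=1-\delta_{sj}. \tag{9}$$

A *register* $r$ has a type, a functional $\varphi_r$ and an eigenvalue $\lambda_r$. There are $d$ registers of type $0$, carrying the coordinate functionals and $\lambda_r=1$. There are $d$ registers of each type $i\in\{1,\dots,K\}$, carrying the basis and eigenvalues of $M_i$. There is one register of type $\mathsf T$, with $\varphi_r=\ell$ and $\lambda_r=1$. Define the norm $\|\mathbf z\|=\max_r|\varphi_r(\mathbf z)|$, and put

$$\delta_r=\frac{t\kappa\nu\lambda_r}{2k+t\kappa\nu\lambda_r}.$$

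Here $\nu>0$ is rational and so small that, for all $r$, $i$ and $\mathbf z$,

$$(k+1-\kappa)\delta_r<\eta,\qquad \nu t\le\tfrac18,\qquad \nu t\,\|M_i\mathbf z\|\le\|\mathbf z\|. \tag{10}$$

In particular $0<\delta_r<c$. There are three kinds of stock. Each stock has a *home* type, and all $\delta_{gj}$ not listed below are zero.

1. For each type $g$ there is a *base stock* with home $g$ and $\delta_{gj}=c$. Its holding is written $w_g$.
2. There is one *test stock*, with home $\mathsf T$ and $\delta_{\mathsf Tj}=c$. Its holding is written $w_{\rm test}$.
3. Each register $r$, of type $g$ say, has two *memory stocks* $r^+$ and $r^-$. Both have home $\mathsf A$, with $\delta_{gj}=\delta_r$ and $\delta_{\mathsf Aj}=\kappa-(k+1-\kappa)\delta_r>c$.

The number of stocks is

$$m=K+4+2\bigl((K+1)d+1\bigr). \tag{11}$$

In state $s$, the stocks with home $s$ have shadow price $\gamma$. The memory stocks in registers of type $s$ have shadow price strictly between $\gamma$ and $1$. All other stocks have shadow price $1$. Also $\pi_{sj}=1-\delta_{sj}$, except that $\pi_{\mathsf Aj}>1-\delta_{\mathsf Aj}$ for memory stocks.

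**Audits.** Choose a rational $b$ with

$$0<b\le\frac{c\gamma}{72mk}, \tag{12}$$

and multiply $\mathbf z_0$ by a positive rational so that $\|\mathbf z_0\|\le b/4$. This does not affect its safety.

The $k\times k$ matrix $R$ is positive definite, so we may define $\boldsymbol\chi_{g'}=\sum_g(R^{-1})_{gg'}\bar{\mathbf y}_g$. If $\bar{\mathbf y}_g\cdot\mathbf w=R(s,g)$ for all $g$, then $\boldsymbol\chi_{g'}\cdot\mathbf w=I(s=g')$.

The *reading* of register $r$ is $D_r(\mathbf w)=w_{r^+}-w_{r^-}$. The *content* of $\mathbf w$ is

$$\mathbf z(\mathbf w)=\bigl(D_r(\mathbf w)\bigr)_{r\text{ of type }0}+(\boldsymbol\chi_0\cdot\mathbf w)\,\mathbf z_0 .$$

Let $J=Kd+2$, and let $\mathbf e_1,\dots,\mathbf e_J\in\mathbb Q^m$ be the coefficient vectors of the linear forms

$$D_r(\mathbf w)-\varphi_r(\mathbf z(\mathbf w))\qquad\text{for } r \text{ not of type } 0, \tag{13}$$

$$w_{\rm test}-\ell(\mathbf z(\mathbf w))-b\sum_{g\ne\mathsf T}\boldsymbol\chi_g\cdot\mathbf w. \tag{14}$$

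Put $\mathbf e_0=-\sum_{i\ge1}\mathbf e_i$. Choose a rational $\epsilon>0$ with $\epsilon|e_{ij}|\le\bar y_{\mathsf Aj}/2$ for all $i$ and $j$.

**Definition 2 (Market of a system)** *For the outcome $a$ of type $g\neq\mathsf A$, let $\mathbf y_a=\bar{\mathbf y}_g$. Type $\mathsf A$ consists of $J+1$ equally likely outcomes, with $\mathbf y_a=\bar{\mathbf y}_{\mathsf A}+\epsilon\mathbf e_i$ for $i=0,\dots,J$. The price relatives are*

$$x_{aj}=y_{aj}/\pi_{g(a)j}. \tag{15}$$

This market has $K+Kd+5$ outcomes. Its price relatives are positive rationals, computable from the system. A memory stock $j$ of register $r$ has $\alpha_j=\delta_r$. On the outcome $a$ of the same type as $r$, its price relative is therefore

$$x_{aj}=\frac{2k\delta_r}{t\kappa(1-\delta_r)}=\nu\lambda_r. \tag{16}$$

Call $\mathbf w$ *balanced in state $s$* if $\mathbf y_a\cdot\mathbf w=R(s,g(a))$ for every outcome $a$. Since the $\mathbf e_i$ sum to zero, this is equivalent to the following three conditions, in which $\mathbf z=\mathbf z(\mathbf w)$:

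$$\bar{\mathbf y}_g\cdot\mathbf w=R(s,g)\quad\text{for all } g, \tag{17}$$

$$D_r(\mathbf w)=\begin{cases}\varphi_r\bigl(\mathbf z-I(s=0)\mathbf z_0\bigr),& r\text{ of type }0,\\ \varphi_r(\mathbf z),&\text{otherwise,}\end{cases} \tag{18}$$

$$w_{\rm test}=\ell(\mathbf z)+b\,I(s\ne\mathsf T). \tag{19}$$

Conversely, if (17)–(19) hold for some vector $\mathbf z$, then $\mathbf z$ is the content of $\mathbf w$.

## 4 Main theorems: Undecidability

Throughout, $c\in(0,1)$ is any fixed rational number, and markets are as defined in Section 2.

**Theorem 1** *No algorithm decides whether $W\ge0$ for a given market with 83 stocks and 40 outcomes. This remains true under the promise that one of the following holds.*

*(a) $W=0$, and some strategy has $\frac1n\log S_n\to0$ with probability one.*

*(b) $W<0$, and every strategy has $\limsup_n\frac1n\log S_n<0$ with probability one.*

**Theorem 2** *No algorithm decides, for a given market with 84 stocks and 40 outcomes, whether deleting the last stock lowers $W$.*

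**Theorem 3** *There is a market whose value function exists and is unique up to an additive constant, and in which no algorithm decides whether a given rational portfolio lies in the no-trade region.*

We need six lemmas. The first is the standard passage from words to matrices, together with the observation that the matrices are diagonalizable.

**Lemma 1** *From $K$ pairs of words one can compute $M_1,\dots,M_K$ and $\ell$ as in Definition 1, with $d=6$, and vectors $\mathbf z(P,P')$ with the following properties. The vector $\mathbf z(P,P')$ is safe if and only if $(P,P')$ is not completable. Also $\ell(\mathbf z(P,P'))>0$ when $P\ne P'$.*

**Proof of Lemma 1:** Let $[P]$ be the integer with ternary digits $P$, the empty word giving $0$. The digits are non-zero, so $P\mapsto[P]$ is injective. With $\xi=[P]$ and $\xi'=[P']$, put

$$\mathbf z(P,P')=(1,\ \xi,\ \xi',\ \xi^2,\ \xi\xi',\ \xi'^2).$$

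Linear functionals on $\mathbb R^6$ correspond to polynomials of degree at most two in $\xi,\xi'$. Let $\ell$ correspond to $2(\xi-\xi')^2-1$. This is $-1$ if $P=P'$, and at least $1$ otherwise.

Let $n_i$ and $n_i'$ be the lengths of $U_i$ and $V_i$. Appending the $i$th pair sends $(\xi,\xi')$ to $(3^{n_i}\xi+[U_i],\,3^{n_i'}\xi'+[V_i])$. This substitution acts linearly on the six monomials and defines $M_i$.

Put $\beta_i=[U_i]/(3^{n_i}-1)$, or $\beta_i=0$ if $U_i$ is empty, and define $\beta_i'$ from $V_i$ in the same way. The substitution multiplies $\xi+\beta_i$ by $3^{n_i}$, and $\xi'+\beta_i'$ by $3^{n_i'}$. Hence the six polynomials $(\xi+\beta_i)^q(\xi'+\beta_i')^{q'}$ with $q+q'\le2$ form the required basis, with eigenvalues $3^{qn_i+q'n_i'}$. □

The remaining lemmas concern the market of a system. Define the *loss* of a trade from $\mathbf u$ to $\mathbf w$ in state $s$ by

$$\Delta=\log(\boldsymbol\pi_s\cdot\mathbf u)-E\log(\mathbf y_a\cdot\mathbf w). \tag{20}$$

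The loss is unchanged when $\mathbf u$ and $\mathbf w$ are scaled together. Call the trade *normalized* if $\boldsymbol\pi_s\cdot\mathbf u=1$.

By (15), $\boldsymbol\pi_{g(a)}\cdot(\mathbf x_a\circ\mathbf w)=\mathbf y_a\cdot\mathbf w$. Let $s_i$ and $\Delta_i$ be the state and the loss on day $i$, and let $Y_i=\log(\boldsymbol\pi_{s_i}\cdot\mathbf u_i)$. Then

$$E[\,Y_{i+1}-Y_i\mid a_1,\dots,a_{i-1}]=-\Delta_i,\qquad \log S_n+\log\gamma\le Y_{n+1}\le\log S_n. \tag{21}$$

**Lemma 2** *Every feasible trade has $\Delta\ge0$. Suppose $\boldsymbol\pi_s\cdot\mathbf u=1$. Then the trade from $\mathbf u$ to a portfolio $\mathbf w$ is feasible with zero loss in state $s$ if and only if*

*(i) it buys only stocks with $\pi_{sj}=1$, and sells only stocks with $\pi_{sj}=\gamma$;*

*(ii) $\mathbf w$ holds no memory stock if $s=\mathsf A$; and*

*(iii) $\mathbf w$ is balanced in state $s$.*

**Proof of Lemma 2:** By (7), Jensen's inequality, (9) and (2), a feasible trade satisfies

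$$E\log(\mathbf y_a\cdot\mathbf w)=E\log\frac{\mathbf y_a\cdot\mathbf w}{R(s,g(a))}\le\log\sum_j(1-\delta_{sj})w_j\le\log(\boldsymbol\pi_s\cdot\mathbf w)\le\log(\boldsymbol\pi_s\cdot\mathbf u). \tag{22}$$

Thus $\Delta\ge0$. Suppose a normalized trade has $\Delta=0$. Equality in Jensen's inequality makes the ratio in (22) constant, and the constant must be $1$. This is (iii). Equality in the second inequality is (ii). Equality in the third forces equality throughout

$$\boldsymbol\pi_s\cdot(\mathbf w-\mathbf u)\le\sum_j(w_j-u_j)^+-\gamma\sum_j(u_j-w_j)^+\le0, \tag{23}$$

and this gives (i).

Conversely, (ii), (iii) and (9) give $\boldsymbol\pi_s\cdot\mathbf w=1$. By (i), the first inequality in (23) is an equality, so the trade is feasible. Its loss is zero by (iii) and (7). □

By (21) and Lemma 2, the market of any system has $W\le0$.

Call a portfolio *standard* if each base holding lies in $[1/(2k),\,2/(k\gamma)]$ and each other holding lies in $[0,3b]$.

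**Lemma 3** *Fix a state $s$ and non-base holdings in $[0,3b]$. Then (17) has a unique solution for the base holdings, and each of them lies in $[3/(4k),\,2/(k\gamma)]$.*

**Proof of Lemma 3:** Let $B$ be the sum of the base holdings, and let $\alpha=\eta/(k-\kappa)\le\eta$. Multiplying (17) by $t/k$ gives

$$\frac c\kappa\,w_g+\frac\alpha\kappa\,B=\frac{tR(s,g)}k-\sigma_g ,$$

where $\sigma_g$ is the contribution of the non-base stocks. These equations for the base holdings are non-singular.

Since $\alpha_j+\delta_{gj}\le\kappa$ for every stock, $0\le\sigma_g\le3mb\le1/(24k)$. The quantity $tR(s,g)/k$ equals $1/k$ or $1/(k(1-\kappa))$. Summing over $g$ gives $0<(c+k\alpha)B/\kappa\le1/(1-\kappa)$. By (6),

$$0<\frac\alpha\kappa B\le\frac{\eta}{c(1-\kappa)}\le\frac1{24k}.$$

Therefore $11/(12k)\le w_g\le\kappa/(ck(1-\kappa))$. The last quantity is at most $2/(k\gamma)$, because $\eta\le\min\{c,\gamma\}/192$. □

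The next lemma says that after an outcome of type $g$, a new content can be installed without loss, provided it agrees with the registers of type $g$.

**Lemma 4** *Let $\mathbf w$ be standard, let $a$ have type $g$, and put $\mathbf u=(\mathbf x_a\circ\mathbf w)/(\mathbf y_a\cdot\mathbf w)$. Let $\|\mathbf z'\|\le b/2$, and suppose that*

*(i) the readings in $\mathbf u$ of the registers of type $g$ satisfy (18) for state $g$ and content $\mathbf z'$;*

*(ii) $0\le\ell(\mathbf z')\le w_{\rm test}$ if $g=\mathsf T$; and*

*(iii) $\mathbf z'=\mathbf 0$ if $g=\mathsf A$.*

*Then there is a zero-loss trade in state $g$ from $\mathbf u$ to a standard portfolio $\mathbf w'$ that is balanced in state $g$ and has content $\mathbf z'$.*

**Proof of Lemma 4:** Note that $\boldsymbol\pi_g\cdot\mathbf u=1$. Write $u_j=\mu_jw_j$, where $\mu_j=x_{aj}/(\mathbf y_a\cdot\mathbf w)$. The choice of $\epsilon$ gives $\frac12\bar y_{gj}\le y_{aj}\le\frac32\bar y_{gj}$. Base stock $g$ alone therefore contributes at least $c/(4t\kappa)$ to $\mathbf y_a\cdot\mathbf w$, and

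$$\mu_j\le\frac{6k(\alpha_j+\delta_{gj})}{c\gamma}\le\frac{6k}{c\gamma}. \tag{24}$$

If $g$ is not the home of $j$, then $\alpha_j+\delta_{gj}\le\kappa-c=\eta$, and so $\mu_j\le\gamma/8$ by (6). For such stocks,

$$u_j\le\frac1{4k}\ \text{ if } j \text{ is a base stock},\qquad u_j\le\frac{3b}8\ \text{ otherwise}. \tag{25}$$

By (24) and (12), the non-base holdings of $\mathbf u$ total at most $1/4$. By (25), so do the base holdings other than $u_g$. Since $\boldsymbol\pi_g\cdot\mathbf u=1$ and $k\ge4$,

$$u_g\ge\frac1{2\gamma}\ge\frac2{k\gamma}\ge w_g. \tag{26}$$

We now specify $\mathbf w'$.

*Memory stocks.* If $g=\mathsf A$, sell them all. Their shadow price is $\gamma$. If $g\ne\mathsf A$, leave the registers of type $g$ alone, and in every other register set $w'_{r^\pm}=b\pm\varphi_r(\mathbf z')/2$. By (25) these are purchases, and the stocks bought have shadow price $1$.

*Test stock.* If $g\ne\mathsf T$, set $w'_{\rm test}=b+\ell(\mathbf z')\ge b/2$. This is a purchase by (25). If $g=\mathsf T$, set $w'_{\rm test}=\ell(\mathbf z')$. On this outcome the test stock has the same price relative as base stock $\mathsf T$, so (26) gives $u_{\rm test}\ge w_{\rm test}$. By (ii), no test stock is bought.

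*Base stocks.* Determine them from (17) for state $g$. By Lemma 3, (25) and (26), base stock $g$ is not bought and the other base stocks are not sold.

The portfolio $\mathbf w'$ is standard and satisfies (17)–(19) with content $\mathbf z'$. All three conditions of Lemma 2 hold. □

Call a portfolio *good in state $s$* if it is standard, is balanced in state $s$, and has safe content of norm at most $b/2$.

**Lemma 5** *Suppose $\mathbf z_0$ is safe and $\mathbf w$ is good in state $s$. After any outcome, of type $g$ say, there is a zero-loss trade whose normalized result is good in state $g$.*

**Proof of Lemma 5:** Let $\mathbf z$ be the content of $\mathbf w$, and put $\mu=\nu/R(s,g)\le\nu t\le1/8$. Since $\mathbf w$ is balanced, (16) shows that the outcome, followed by normalization, multiplies the reading of each register of type $g$ by $\mu\lambda_r$. Condition (i) of Lemma 4 therefore holds for

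$$\mathbf z'=\begin{cases}\bigl(1-\mu I(s=0)\bigr)\mathbf z_0+\mu\mathbf z,& g=0,\\ \mu M_g\mathbf z,& 1\le g\le K,\\ \mu\mathbf z,& g=\mathsf T,\\ \mathbf 0,& g=\mathsf A.\end{cases} \tag{27}$$

In every case $\mathbf z'$ is safe. Also $\|\mathbf z'\|\le b/2$, by (10) and $\|\mathbf z_0\|\le b/4$. If $g=\mathsf T$, then safety and (19) give $0\le\mu\ell(\mathbf z)\le\ell(\mathbf z)\le w_{\rm test}$. Now apply Lemma 4. □

The last lemma shows that an investor who incurs no loss has to carry out this computation. It does not assume that any portfolio is standard.

**Lemma 6** *Let $\mathbf w$ be balanced in state $s$ with content $\mathbf z$. Suppose the outcome of type $g\ne\mathsf A$ is followed by a zero-loss trade, with normalized result $\mathbf w'$. Put $\mu=\nu/R(s,g)\in(0,1/8]$. Then $\mathbf w'$ is balanced in state $g$, and*

*(i) if $g=0$, then $D_r(\mathbf w')=\mu D_r(\mathbf w)$ for each register of type $0$;*

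*(ii) if $1\le g\le K$, then $\mathbf w'$ has content $\mu M_g\mathbf z$;*

*(iii) if $g=\mathsf T$, then $\ell(\mathbf z)\ge0$.*

**Proof of Lemma 6:** By Lemma 2, $\mathbf w'$ is balanced. The memory stocks of type $g$ are not traded, because their shadow prices lie strictly between $\gamma$ and $1$. By (16),

$$D_r(\mathbf w')=\mu\lambda_rD_r(\mathbf w)\qquad\text{for every register } r \text{ of type } g.$$

This proves (i). Let $\mathbf z'$ be the content of $\mathbf w'$. If $1\le g\le K$, then (18) gives $\varphi_r(\mathbf z')=\varphi_r(\mu M_g\mathbf z)$ for a basis of functionals, which proves (ii). If $g=\mathsf T$, then (18) and (19) give $\mu\ell(\mathbf z)=\ell(\mathbf z')=w'_{\rm test}\ge0$. □

Let $\mathbf w^{\mathsf A}$ be the portfolio that has no memory stocks, has test holding $b$, and satisfies (17) for $s=\mathsf A$. By Lemma 3 it is good in state $\mathsf A$, with content $\mathbf 0$. By Lemmas 2 and 3, every normalized zero-loss trade in state $\mathsf A$ ends at $\mathbf w^{\mathsf A}$.

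**Proof of Theorem 1:** We show that the market of a system satisfies (a) if $\mathbf z_0$ is safe, and (b) otherwise.

Suppose $\mathbf z_0$ is safe. On the first day, trade to a multiple of $\mathbf w^{\mathsf A}$ and take $s_1=\mathsf A$. Afterwards follow Lemma 5. Then $Y_{n+1}$ is a constant plus $\sum_{i\le n}\log R(s_i,s_{i+1})$. By (7), the summands are bounded martingale differences. It follows from (21) that $E\log S_n$ is bounded and that $\frac1n\log S_n\to0$ with probability one. Since $W\le0$, this proves (a).

Now suppose that $\ell(M_{i_l}\cdots M_{i_1}\mathbf z_0)<0$. Choose $N\ge1$ so large that

$$\ell\bigl(M_{i_l}\cdots M_{i_1}(\mathbf z_0+\mathbf v)\bigr)<0\qquad\text{whenever }\max_j|v_j|\le8^{-N}/\gamma. \tag{28}$$

Put $L=N+l+2$. We claim that, from any state and portfolio, no $L$-day strategy has zero loss after every history.

Suppose one does, and follow it along the types $0$ ($N$ times), $i_1,\dots,i_l,\mathsf T$. The normalized result of its first trade is balanced and has all holdings at most $1/\gamma$. By Lemma 6(i) and (18), the content after the $N$ restarts is $\mathbf z_0+\mathbf v$, with $\mathbf v$ as in (28). By Lemma 6(ii), the content $l$ days later is a positive multiple of $M_{i_l}\cdots M_{i_1}(\mathbf z_0+\mathbf v)$. Lemma 6(iii) now contradicts (28), and the claim follows.

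An $L$-day strategy is a finite list of portfolios, one for each history. The normalized initial conditions, together with the strategies that use tight trades, form a compact set. On this set the expected total loss is continuous, because all price relatives are positive. It is positive by the claim, since every history has positive probability. Hence it is at least some $\rho>0$.

By (21), under any strategy with tight trades, the increment of $Y$ over each block of $L$ days is bounded and has conditional mean at most $-\rho$. Thus $W\le-\rho/L$. The strong law for bounded martingale differences gives $\limsup_n\frac1n\log S_n\le-\rho/L$ with probability one. This proves (b).

Finally, apply Lemma 1 to five pairs, with $\mathbf z_0=\mathbf z(P,P')$. Then $K=5$ and $d=6$, so the market has 83 stocks and 40 outcomes. It has $W\ge0$ exactly when $(P,P')$ is not completable. Fact A completes the proof. □

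**Proof of Theorem 2:** Repeat the construction with a second test stock, listed last and having the same numbers $\delta_{gj}$ as the first. Call its holding $\tilde w$, and replace $w_{\rm test}$ by $w_{\rm test}-\tilde w$ in (14), and hence in (19). Use $m=84$ in (12). Deleting the new stock leaves a market that meets all the requirements of Section 3. Its growth rate is $0$ if $\mathbf z_0$ is safe, and negative otherwise. By Fact A, it suffices to show that the enlarged market always has $W=0$.

Lemmas 2 and 3 and the bounds (24)–(26) hold as before, so $W\le0$. Update the content by (27), whether or not it is safe. Its norm remains at most $b/2$. In state $s$ with content $\mathbf z$, hold

$$(w_{\rm test},\tilde w)=\begin{cases}\bigl(2b+\ell(\mathbf z),\ b\bigr),& s\ne\mathsf T,\\ \bigl(\ell(\mathbf z)^+,\ (-\ell(\mathbf z))^+\bigr),& s=\mathsf T.\end{cases}$$

These holdings lie in $[0,3b]$ and satisfy the modified (19). After an outcome not of type $\mathsf T$, both targets are at least $b$, so both stocks are bought, by (25). Before any outcome, the two holdings are at least $\ell(\mathbf z)^+$ and $(-\ell(\mathbf z))^+$ respectively. An outcome of type $\mathsf T$ does not decrease their normalized values, by (26), and it replaces $\mathbf z$ by $\mu\mathbf z$. So neither stock is then bought.

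The other stocks are traded as in Lemma 4. Starting in state $\mathsf A$ with content $\mathbf 0$, we incur zero loss on every day after the first. Hence $W=0$. □

**Proof of Theorem 3:** Apply Lemma 1 to the list of Fact B. Take $\mathbf z_0$ proportional to $\mathbf z(1,2)$. The words $1$ and $2$ begin differently, so $\mathbf z_0$ is safe and $\ell(\mathbf z_0)>0$. We use the market of this system, in which $W=0$.

*Existence of a value function.* Define

$$h_1(\mathbf u)=\max_{\mathbf w}E\log(\mathbf y_a\cdot\mathbf w),\qquad h_{n+1}(\mathbf u)=\max_{\mathbf w}E\,h_n(\mathbf x_a\circ\mathbf w),$$

with maxima over feasible trades. By (21), for each state $s$, the quantity $\log(\boldsymbol\pi_s\cdot\mathbf u)-h_n(\mathbf u)$ is the least expected total loss over $n$ days. Hence $h_n$ is non-increasing in $n$. Trading to a multiple of $\mathbf w^{\mathsf A}$ and following Lemma 5 gives $h_n(\mathbf u)\ge\log(\gamma^2|\mathbf u|)$.

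Each $h_n$ is concave, since the constraints (2) are linear. The $h_n$ are equicontinuous on the simplex by (3). They therefore converge uniformly to a concave value function $h$. Put

$$\Lambda(s,\mathbf u)=\log(\boldsymbol\pi_s\cdot\mathbf u)-h(\mathbf u)\ge0 .$$

This is the increasing limit of the least expected $n$-day loss. It is invariant under scaling of $\mathbf u$, and convex on $\{\boldsymbol\pi_s\cdot\mathbf u=1\}$.

*Uniqueness.* Let $h'$ and $h''$ be value functions. Their difference $G=h'-h''$ is continuous and scale invariant, so it attains its maximum at some $\mathbf u$. If $\mathbf w$ attains the maximum in (5) for $h'$ at $\mathbf u$, then $G(\mathbf u)\le E\,G(\mathbf x_a\circ\mathbf w)$. So $G$ is maximal at every $\mathbf x_a\circ\mathbf w$. By induction, this persists along a strategy that starts at $\mathbf u$ and always makes $h'$-optimal trades.

Along that strategy $E\,h'(\mathbf u_n)$ is constant. The difference $h'(\mathbf u)-\log(\boldsymbol\pi_s\cdot\mathbf u)$ is bounded over all states and portfolios, so (21) shows that the expected total loss is finite. State $\mathsf A$ has probability $1/k$ on each day after the first. Hence the strategy contains a sequence of trades in state $\mathsf A$ whose losses tend to zero.

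After normalization, a subsequence converges to a zero-loss trade, which must end at $\mathbf w^{\mathsf A}$. Thus $\max G=G(\mathbf x_a\circ\mathbf w^{\mathsf A})$ for every $a$. Exchanging $h'$ and $h''$ shows that $\min G$ has the same value. So $G$ is constant.

*The reduction.* Let $P\ne P'$ be given; equal words are trivially completable. Choose a positive rational multiple $\mathbf z$ of $\mathbf z(P,P')$ with $\|\mathbf z\|\le b/2$ and $0<\ell(\mathbf z)\le\ell(\mathbf z_0)$. Define $\mathbf w$ by

$$w_{r^\pm}=b\pm\varphi_r(\mathbf z)/2\ \text{ for all } r,\qquad w_{\rm test}=\ell(\mathbf z),$$

with base holdings given by (17) for $s=\mathsf T$. This portfolio is rational and computable from $(P,P')$. It is standard, is balanced in state $\mathsf T$, and has content $\mathbf z$. By (9) and (7), $\boldsymbol\pi_{\mathsf T}\cdot\mathbf w=1$ and $E\log(\mathbf y_a\cdot\mathbf w)=0$.

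By Fact B, it suffices to prove that $\mathbf w$ lies in the no-trade region if and only if $\mathbf z$ is safe. The quantity maximized in (5) is

$$Q(\mathbf w')=E\log(\mathbf y_a\cdot\mathbf w')-E\,\Lambda\bigl(g(a),\mathbf x_a\circ\mathbf w'\bigr). \tag{29}$$

If $\mathbf z$ is safe, then $\mathbf w$ is good, and Lemma 5 gives $Q(\mathbf w)=0$. Since $Q(\mathbf w)\le h(\mathbf w)\le\log(\boldsymbol\pi_{\mathsf T}\cdot\mathbf w)=0$, it is optimal not to trade.

Suppose instead that $\ell(M_{i_l}\cdots M_{i_1}\mathbf z)<0$. Here $l\ge1$, since $\ell(\mathbf z)>0$. By Lemma 6, starting from $\mathbf w$, the $l+1$ trades following the types $i_1,\dots,i_l,\mathsf T$ cannot all have zero loss. The least expected loss over a finite horizon is attained, so

$$\Lambda\bigl(g(a),\mathbf x_a\circ\mathbf w\bigr)>0\qquad\text{for the outcome } a \text{ of type } i_1. \tag{30}$$

We now find a trade that improves on $\mathbf w$. Form $\mathbf w^1$ from $\mathbf w$ by raising both stocks of every register of types $0,\dots,K$ to $2b$, and pay for this exactly by selling base stock $\mathsf T$. The amount sold is at most $2mb/\gamma\le1/(4k)$. By Lemma 3, $\mathbf w^1$ is standard. Also $\boldsymbol\pi_{\mathsf T}\cdot\mathbf w^1=1$.

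Lemma 4 applies to $\mathbf w^1$ after every outcome, with a safe content $\mathbf z'$. For type $0$ take $\mathbf z'=\mathbf z_0$. For types $1,\dots,K$ and $\mathsf A$ take $\mathbf z'=\mathbf 0$. After type $\mathsf T$, the register of type $\mathsf T$ has normalized reading $\mu\ell(\mathbf z)$ for some $0<\mu\le1/8$, by the bound preceding (25). In that case take $\mathbf z'=\mu\ell(\mathbf z)\mathbf z_0/\ell(\mathbf z_0)$. Lemma 5 then gives

$$\Lambda\bigl(g(a),\mathbf x_a\circ\mathbf w^1\bigr)=0\qquad\text{for all } a. \tag{31}$$

For $0<\theta<1$, the portfolio $\mathbf w^\theta=(1-\theta)\mathbf w+\theta\mathbf w^1$ is reachable from $\mathbf w$. By balance and (9), the derivative of $E\log(\mathbf y_a\cdot\mathbf w^\theta)$ at $\theta=0$ is $\boldsymbol\pi_{\mathsf T}\cdot(\mathbf w^1-\mathbf w)=0$. So the first term of (29) changes by $O(\theta^2)$.

For the second term, the convexity and scale invariance of $\Lambda$, together with (31), give

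$$\Lambda\bigl(g(a),\mathbf x_a\circ\mathbf w^\theta\bigr)\le\Bigl(1-\theta\,\frac{\mathbf y_a\cdot\mathbf w^1}{\mathbf y_a\cdot\mathbf w^\theta}\Bigr)\Lambda\bigl(g(a),\mathbf x_a\circ\mathbf w\bigr).$$

By (30), the expectation of $\Lambda$ falls by at least a positive constant times $\theta$. Hence $Q(\mathbf w^\theta)>Q(\mathbf w)$ for small $\theta$, and $\mathbf w$ is not in the no-trade region. □

### 4.1 Discussion

The commission supplies the memory in these proofs. A stock whose shadow price lies strictly inside the spread cannot be traded without loss, so its holding passes exactly from one day to the next. When $c=0$ the spread has no interior, and this mechanism disappears. The strict concavity of the logarithm supplies the linear equations that link the copies. The ban on short sales supplies the one inequality that can fail, namely $w_{\rm test}\ge0$.

Theorem 2 shows that the difficulty does not come from comparing $W$ with an arbitrary threshold. Theorem 3 shows that it does not come from asking one algorithm to handle all markets. In particular, the no-trade region of Theorem 3 is not a finite Boolean combination of polynomial inequalities with algebraic coefficients, since membership in such a set is decidable.

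## 5 Examples

The factors $R(s,g)$ come from a horse race with commissions, of the kind solved in [6]. Keep only the base stocks, omit the audit perturbations, and pass to the limit $\eta=0$, so that $t=\gamma^{-1/k}$. There are now $k$ equally likely horses, each paying $kt^{k-1}$ for one.

After horse $s$ wins, all wealth $S$ rests on that horse. The investor leaves $S/k$ there and sells the rest, which places $\gamma S/k$ on each other horse. Wealth is multiplied by $t^{k-1}$ if $s$ wins again, and by $\gamma t^{k-1}=1/t$ otherwise. The growth rate is zero, and (22) shows that this is optimal. The strategy is a state-constant rebalanced portfolio in the sense of [3], with yesterday's winner as side-information. That information predicts nothing about the next race, but it determines which bet is free of commission.

For a second example, take the system

$$K=1,\qquad M_1=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad \ell(\mathbf z)=z_1-z_2,\qquad \mathbf z_0\propto(1,\xi),$$

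with $\xi$ rational. Its market has 15 stocks and 8 outcomes. Since $\ell(M_1^l\mathbf z_0)$ is a positive multiple of $1-2^l\xi$, we have $W=0$ for $\xi\le0$ and $W<0$ for $\xi>0$.

When $\xi$ is small and positive, the strategy (27) incurs no loss for a long time. It fails only if more than $\log_2(1/\xi)$ outcomes of type $1$ occur between a restart and a test, with no audit in between. Such runs are rare, but they recur with positive frequency, and no strategy can avoid paying for them.

## 6 Computing the growth rate

The growth rate can be approximated in every market. By (2), the choices of an initial portfolio with $|\mathbf u|=1$ and an $n$-day strategy form a rational polytope, if we also allow zero holdings. Let $N$ be a common denominator of the probabilities of the $n$-day histories. Then $\exp(Nv_n)$ is the maximum of a polynomial with rational coefficients on this polytope. It is an algebraic number, which Tarski's procedure [22] finds exactly. By (4),

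$$0\le\frac{v_n}n-W\le\frac1n\log\frac1{1-c}. \tag{32}$$

Thus $W$ is computable to any prescribed accuracy. Moreover, $W<0$ if and only if $v_n<0$ for some $n$, so a negative growth rate always has a finite certificate. Theorem 1 then has two consequences.

**Corollary 1** *Consider markets with 83 stocks and 40 outcomes.*

*(a) There is no computable function $f$ from markets to positive rationals such that $W<0$ implies $W\le-f$.*

*(b) If ZFC set theory is consistent, then some such market has $W=0$, although the statement $W\ge0$ is not provable in ZFC.*

**Proof:** Given $f$, computing $W$ to within $f/3$ by (32) would separate the two cases of Theorem 1. This proves (a).

For (b), note that ZFC proves $W<0$ whenever this is true, by verifying that some $v_n<0$. If it is consistent, it therefore never proves $W\ge0$ falsely. Suppose it proved $W\ge0$ for every market with $W=0$. Searching in parallel for such a proof and for an $n$ with $v_n<0$ would then separate the two cases of Theorem 1. □

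## 7 Conclusion

Several questions remain. We have not tried to minimize the number of stocks, and we do not know whether the problem is decidable for two or three. Our markets make large daily moves, so the proofs do not cover price relatives close to one or diffusion models. Theorem 1 concerns the inequality $W\ge0$, and we have not shown that the strict inequality $W>0$ is undecidable.

For general finite i.i.d. markets, the absence of an exact solution noted in [3] is permanent. At every rational commission rate between zero and one, no algorithm can always determine whether the investor can break even, whether a given stock adds to the growth rate, or whether a given portfolio should be left alone. General algorithms must settle for approximation, as in (32), or for a restricted class of strategies, as in universal portfolio theory.
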